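# Critical Momentum: On the Fastest Convergent Schedule for Accelerated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Policy Gradient (APG) takes its momentum coefficients $\beta_t=(t-1)/(t+2)$ from convex optimization and converges at rate $\tilde O(1/t^2)$ under softmax policies. We ask which other schedules $\beta_t\in[0,1]$ can be used, and how fast the best of them is. With exact gradients and step sizes bounded above and below, we prove three results. (i) APG is globally convergent if and only if the distance that momentum alone covers by time $t$ is $o(\ln t)$ along a subsequence. Every other schedule fails on a four-armed bandit without triggering a restart. (ii) The schedule $\beta_t=\frac{t\ln t}{(t+1)\ln(t+1)}$ is globally convergent. When optimal actions are unique, it attains the rate $1/(t^2\ln t)$, with a leading constant independent of the rewards and transitions. (iii) No globally convergent schedule is faster in general. Its sub-optimality gaps satisfy $\sum_t t\delta_t=\infty$ on every nontrivial run, and $\limsup_t t^2\ln t\,\delta_t>0$ on a two-armed bandit for almost every warm start directed toward the better arm.

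## 1. Introduction

Policy gradient (PG) with softmax policies and a constant step size converges at rate $\Theta(1/t)$ (Mei et al., 2020). Chen et al. (2024) added Nesterov momentum and a restart that rejects any extrapolation lowering the value. They showed that the resulting method, APG, converges at rate $\tilde O(1/t^2)$.

Their coefficients $\beta_t\approx1-3/t$ were designed for convex functions with a minimizer, where too little damping makes the iterates oscillate. A softmax optimum lies at infinity and cannot be overshot, so near it additional momentum only helps. Far from it, one might hope that the restart removes any danger. This leads to our question: *Which momentum schedules keep APG globally convergent, and what is the best rate among them?*

There are three obstacles. (i) *Unbounded memory*: the existing convergence proof uses that each gradient moves the parameters by a finite total amount. This is false for the schedule that turns out to be optimal. (ii) *Irregular schedules*: an arbitrary sequence has no limiting differential equation. (iii) *The source of a lower bound*: oracle complexity does not explain a barrier, since other first-order methods converge linearly here. Moreover, a schedule can be tuned to one particular trajectory.

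**Our Contributions.** For (i), we measure all parameters in units of the distance covered by momentum alone. For (ii), we construct an invariant cone of directions that improve the value and lead to the wrong action. For (iii), we follow a set of trajectories of positive area and show that they cannot all be fast.

- We characterize the globally convergent schedules (Theorem 1).
- We give one with rate $1/(t^2\ln t)$ and compute its leading constant (Theorem 2).
- We prove lower bounds for all globally convergent schedules, matching this order for warm starts (Theorem 3).
- We show that the barrier depends on the restart rule: one extra test gives linear convergence with a constant step size (Corollary 1).

## 2. Related Work

*Table 1. Asymptotic rates with exact gradients and nearly constant step sizes.*

| Method | Momentum $\beta_t$ | Rate | Reference |
|---|---|---|---|
| PG | $0$ | $\Theta(1/t)$ | Mei et al. (2020) |
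| APG | $\frac{t-1}{t+2}$ | $O(\ln^2t/t^2)$ | Chen et al. (2024) |
| APG | $\frac{t\ln t}{(t+1)\ln(t+1)}$ | $\Theta(1/(t^2\ln t))$ | Theorem 2 |
| APG | any globally convergent schedule | not $o(1/(t^2\ln t))$ for some warm starts | Theorem 3 |

**Policy Gradient.** Agarwal et al. (2021) proved global convergence of softmax PG by sorting actions according to their limiting advantage. Chen et al. (2024) extended that argument to Nesterov's coefficients, and our sufficiency proof builds on both. Liu et al. (2024) treat PG with any constant step size. Normalization (Mei et al., 2021a) and line search (Lu et al., 2024) give linear rates through growing step sizes. Li et al. (2023) show that PG can need exponential time to approach the optimum.

**Speed Versus Global Convergence.** Mei et al. (2021b) show that methods which commit to an action too quickly can fail under on-policy sampling. We find a similar trade-off with exact gradients and monotonically increasing values.

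**Vanishing Damping.** For convex problems with damping $\nu/t$, the $O(1/t^2)$ guarantee holds for $\nu\ge3$ (Su et al., 2016) and weakens to $O(t^{-2\nu/3})$ below that (Attouch et al., 2019). For general damping $a(t)$, Cabot et al. (2009) relate convergence of trajectories to the condition $\int_0^\infty e^{-\int_0^ta}\,dt<\infty$. Our criterion concerns the discrete form of this integral, but allows it to diverge slowly. Lotidis et al. (2024) find that zero damping is best for local convergence of accelerated exponential weights, whose driving force does not vanish at deterministic policies.

## 3. Preliminaries

**Markov Decision Processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, rewards in $[0,1]$, and a discount $\gamma\in[0,1)$. We write $V^\pi$, $A^\pi$ and $d^\pi_\mu$ for the value, the advantage and the discounted visitation distribution from $\mu$. Thus $d_\mu^\pi\ge(1-\gamma)\mu$. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$. The MDP is *nontrivial* if $\Delta\not\equiv0$. A *bandit* has one state and $\gamma=0$. The performance difference lemma (Kakade and Langford, 2002) states that, for any $\mu$,

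$$V^{\pi'}(\mu)-V^\pi(\mu)=\frac1{1-\gamma}\sum_{s,a}d_\mu^{\pi'}(s)\,\pi'(a|s)A^\pi(s,a).\tag{1}$$

**Initial Distribution.** We take $\mu$ with full support. It is *generic* if deterministic policies with different value vectors have different values under $\mu$. This excludes finitely many hyperplanes, so it holds almost surely for the random $\mu$ of Chen et al. (2024). It always holds for bandits.

**Softmax Parameterization.** Let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, $J(\theta)=V^{\pi_\theta}(\mu)$ and $\delta(\theta)=V^*(\mu)-J(\theta)$. By Mei et al. (2020, Lemma 1),

$$\frac{\partial J}{\partial\theta(s,a)}=\frac{d_\mu^{\pi_\theta}(s)}{1-\gamma}\,\pi_\theta(a|s)A^{\pi_\theta}(s,a).\tag{2}$$

These derivatives are bounded and sum to zero in each state.

**Assumption 1** (used only where stated). Each state $s$ has a unique optimal action $a^*(s)$.

**Notations.** Constants $c,C>0$ do not depend on $t$ and may change between lines. The symbol $\tilde O$ hides powers of $\ln t$.

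## 4. Methodology

### 4.1 APG With a General Schedule

Throughout, fix step sizes with $0<\underline\eta\le\eta_t\le\bar\eta<\infty$. They need not be small. A *schedule* is any sequence $(\beta_t)_{t\ge1}$ in $[0,1]$.

> **Algorithm 1 (APG).** Choose $\theta_0$ and set $\omega_0=\theta_0$. For $t=1,2,\dots$:
>
> 1. $\theta_t=\omega_{t-1}+\eta_{t-1}\nabla J(\omega_{t-1})$.
> 2. $\varphi_t=\theta_t+\beta_t(\theta_t-\theta_{t-1})$.
> 3. If $J(\varphi_t)\ge J(\theta_t)$, set $\omega_t=\varphi_t$. Otherwise *restart*: set $\omega_t=\theta_t$.

A *warm start at time $k$* prescribes $\theta_{k-1}$ and $\theta_k$ and continues from line 2. A *run* begins either as in Algorithm 1 or from a warm start.

Write $\delta_t=\delta(\theta_t)$, $v_t=\theta_t-\theta_{t-1}$ and $g_t=\nabla J(\omega_t)$. The *realized schedule* is $b_t=0$ at a restart and $b_t=\beta_t$ otherwise. Then

$$\omega_t=\theta_t+b_tv_t,\qquad v_{t+1}=b_tv_t+\eta_tg_t.\tag{3}$$

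**Definition 1 (Ballistic Schedule).** For $t\ge k\ge1$, let

$$\Pi_{k,t}=\prod_{j=k}^{t-1}\beta_j,\qquad\Lambda_{k,t}=\sum_{j=k}^t\Pi_{k,j}.$$

The schedule is *ballistic* if $\liminf_{t\to\infty}\Lambda_{k,t}/\ln t>0$ for some $k$.

Thus $\Lambda_{k,t}$ is the distance covered by a unit velocity at time $k$ if no further gradients arrive. Decreasing the coefficients of a non-ballistic schedule leaves it non-ballistic.

### 4.2 A Motivating Example

This subsection is heuristic and is not used in the proofs. On a two-armed bandit, let $x$ be the logit difference, so that $\delta$ is roughly proportional to $e^{-x}$. For $\beta_t=1-(1+\epsilon_t)/t$, APG resembles

$$\ddot x+\frac{1+\epsilon_t}{t}\,\dot x=2\eta\delta.$$

Substituting $x\approx2\ln t$ gives $\delta\approx\epsilon_t/(\eta t^2)$, which suggests letting $\epsilon_t\to0$. At $\epsilon_t=0$, however, momentum alone can move $x$ by a large multiple of $\ln t$. It can then suppress an action so quickly that the gradient never corrects the choice.

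## 5. Convergence Analysis

All proofs are in the appendices.

### 5.1 Asymptotic Convergence

**Theorem 1 (Characterization of Convergent Schedules).**

(a) *If the schedule is not ballistic, then for every MDP, every generic $\mu$ and every run, $V^{\pi_{\theta_t}}(s)\to V^*(s)$ for all $s$.*

(b) *If the schedule is ballistic, there are a four-armed bandit with distinct rewards and a nonempty open set of initializations $\theta_0$ from which Algorithm 1 never restarts and $\delta_t\ge1/2$ for all $t$.*

**Remark 1.** For $\beta_t=(t-1)/(t+\nu-1)$ with $\nu>0$, we have $\Pi_{2,t}=\Theta(t^{-\nu})$. Such a schedule is therefore globally convergent exactly when $\nu>1$. Since no restart occurs in (b), that counterexample also applies to APG without restarts.

### 5.2 Convergence Rate of the Critical Schedule

Consider

$$\beta_t^\star=\frac{t\ln t}{(t+1)\ln(t+1)}=1-\frac1t-\frac1{t\ln t}+O(t^{-2}).$$

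Here $\Lambda_{k,t}=\Theta(\ln\ln t)$ for $k\ge2$. A single gradient produces an unbounded displacement, yet the schedule is not ballistic.

**Theorem 2 (Exact Rate).** *Let Assumption 1 hold, let $\mu$ be generic, and let $\eta_t=\eta+O(1/t)$. Every run with the schedule $\beta^\star$ satisfies*

$$\lim_{t\to\infty}t^2\ln t\;\delta_t=\frac{2|\mathcal S|(|\mathcal A|-1)}{\eta\,|\mathcal A|}.$$

**Remark 2.** The step sizes of Chen et al. (2024) satisfy this hypothesis. For any other initial distribution $\rho$, the gap is at most $\|\rho/\mu\|_\infty\delta_t$ and so is also $O(1/(t^2\ln t))$.

### 5.3 A Speed Limit for All Convergent Schedules

**Theorem 3 (Lower Bounds).** *Let the schedule be non-ballistic.*

(a) *Every run on every nontrivial MDP satisfies $\sum_tt\,\delta_t=\infty$.*

(b) *Consider a two-armed bandit with $r(1)>r(2)$, and put $x_t=\theta_t(1)-\theta_t(2)$. For every sufficiently large $k$ and Lebesgue-almost every warm start at time $k$ with $x_k>x_{k-1}$,*

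$$\limsup_{t\to\infty}t^2\ln t\;\delta_t\ge\frac1{200\,\bar\eta}.$$

With a constant step size, Theorem 2 gives the limit $1/\eta$ for the same bandit and warm starts. Hence $\beta^\star$ is optimal there up to an absolute constant. For runs started at rest, as in Algorithm 1, part (a) gives optimality up to a factor $(\ln\ln t)^{1+\epsilon}$ for every $\epsilon>0$.

**Remark 3.** "Almost every" cannot be replaced by "every". Appendix D.3 constructs a non-ballistic schedule and one warm start with $\delta_t=\Theta(1/(t^2\ln t\ln\ln t))$.

The limit arises because line 3 inspects only the value. A test on individual actions removes it.

**Corollary 1 (Advantage Restart).** *Modify Algorithm 1 to restart also when some $(s,a)$ has $A^{\pi_{\theta_t}}(s,a)>0$ and $\pi_{\theta_t}(a|s)<\pi_{\theta_{t-1}}(a|s)$. For generic $\mu$, every schedule then gives $\delta_t\to0$. If also Assumption 1 holds and $\beta_t\equiv1$, then $\delta_t=O(e^{-ct})$, where $c>0$ depends on the run.*

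## 6. Concluding Remarks

APG tolerates much less damping than convex theory prescribes, and the requirement of global convergence is what limits its rate. Our results are asymptotic and do not bound the time before the rate takes effect. It remains open whether the factor $(\ln\ln t)^{1+\epsilon}$ can be removed for runs started at rest, and how gradient noise moves the threshold.

# Appendix

## A. Supporting Lemmas

Lemmas 1 and 3 and Proposition 1 allow additional restarts at arbitrary times. The use of genericity in Lemma 1 follows Chen et al. (2024).

**Lemma 1.** *Every run satisfies $J(\theta_t)\le J(\omega_t)\le J(\theta_{t+1})$ and $g_t\to0$. If $\mu$ is generic, then $A_t:=A^{\pi_{\omega_t}}$ has a limit $A_\infty$. If moreover $A_\infty\le0$, then $V^{\pi_{\theta_t}}\to V^*$.*

*Proof.* Put $\pi=\pi_{\omega_t}$ and $\pi'=\pi_{\theta_{t+1}}$. Then $\pi'(a|s)=\pi(a|s)e^{\eta_tg_t(s,a)}/Z_s$ with $Z_s\le C$. By (1) and (2),

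$$J(\theta_{t+1})-J(\omega_t)=\sum_s\frac{d^{\pi'}_\mu(s)}{d_\mu^\pi(s)Z_s}\sum_ag_t(s,a)\big(e^{\eta_tg_t(s,a)}-1\big)\ge c\|g_t\|^2.$$

Together with line 3, this gives monotonicity. Since $J$ is bounded, $g_t\to0$.

Let $\sigma_t$ be a deterministic policy choosing a most probable action of $\pi_{\omega_t}$ in each state. By (2), $A_t(s,\sigma_t(s))\to0$. By (1), $V^{\sigma_t}-V^{\pi_{\omega_t}}\to0$ in every state. Thus $V^{\sigma_t}(\mu)$ converges. It takes finitely many values, so it is eventually constant. By genericity, the vector $V^{\sigma_t}$ is eventually constant too. Hence $V^{\pi_{\omega_t}}$ and $A_t$ converge.

If $A_\infty\le0$, then (1) with $\pi'=\pi^*$ gives $\delta(\omega_t)\to0$, so $\delta_t\to0$. Finally, $\|V^*-V^{\pi_\theta}\|_\infty\le\delta(\theta)/\min_s\mu(s)$. ∎

**Lemma 2.** *We have $\|\nabla J(\theta)\|\le C\delta(\theta)$ for all $\theta$. On a nontrivial MDP, $\ln\delta$ is therefore Lipschitz.*

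*Proof.* By (1),

$$\delta(\theta)=\frac1{1-\gamma}\sum_{s,a}d_\mu^{\pi_\theta}(s)\,\pi_\theta(a|s)\,\Delta(s,a).\tag{4}$$

Also $|A^{\pi_\theta}+\Delta|\le\|V^*-V^{\pi_\theta}\|_\infty\le C\delta(\theta)$. Insert $|A^{\pi_\theta}|\le\Delta+C\delta(\theta)$ in (2) and sum. ∎

Under Assumption 1, define vectors indexed by the pairs $(s,a)$ with $a\ne a^*(s)$:

$$x(\theta)_{s,a}=\theta(s,a^*(s))-\theta(s,a),\qquad F(\theta)_{s,a}=-\frac{\partial J}{\partial\theta(s,a)},\qquad w_{s,a}=\frac{d_\mu^{\pi^*}(s)\Delta(s,a)}{1-\gamma}>0.$$

We call the entries of $x$ the *margins*. Products, exponentials and inequalities of these vectors are coordinatewise. Both $d_\mu^\pi$ and $A^\pi$ are Lipschitz in $\pi$. So, as $\xi:=\|e^{-x}\|_1\to0$, equations (2) and (4) give

$$F=we^{-x}\,(1+O(\xi)),\qquad\delta=w^\top e^{-x}\,(1+O(\xi)).\tag{5}$$

Let $x_t=x(\theta_t)$ and $u_t=x_t-x_{t-1}$. Let $M$ be block diagonal, with one block $I+\mathbf1\mathbf1^\top$ per state. Since gradients sum to zero in each state,

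$$u_{t+1}=b_tu_t+\eta_tMF(\omega_t),\qquad\nabla J(\theta)^\top v_t=F(\theta)^\top u_t.\tag{6}$$

**Lemma 3.** *Under Assumption 1, if $\delta_t\to0$, then $u_t>0$ and $J(\varphi_t)\ge J(\theta_t)$ for all large $t$.*

*Proof.* By (4), all margins of $\theta_t$ and $\omega_t$ tend to infinity. Thus $F(\omega_t)>0$ for large $t$, and each coordinate of $u_t$ is positive infinitely often. By (6), a coordinate that is positive at a large time stays positive. All margins are then large on the segment $[\theta_t,\varphi_t]$, so $F^\top u_t>0$ along it. ∎

**Lemma 4.** *If $\lambda=\liminf_t\Lambda_{k,t}/\ln t\in(0,\infty]$ and $\kappa>2/\lambda$, then $\sum_{t\ge k}e^{-\kappa\Lambda_{k,t}}/\Pi_{k,t+1}<\infty$.*

*Proof.* All $\Pi_{k,t}$ are positive because $\Lambda_{k,t}$ is unbounded. From $\Lambda_{k,t+i}\le\Lambda_{k,t}+i\,\Pi_{k,t+1}$ we get

$$\sum_{j\ge t}e^{-\kappa\Lambda_{k,j}}\ge\frac{e^{-\kappa\Lambda_{k,t}}}{\kappa\,\Pi_{k,t+1}}.$$

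Summing over $t$ bounds the series by $\kappa\sum_jj\,e^{-\kappa\Lambda_{k,j}}$. This is finite because $\kappa\lambda>2$. ∎

## B. Asymptotic Convergence

### B.1 Non-Ballistic Schedules Converge

Since $b_t\le\beta_t$, Theorem 1(a) follows from Lemma 1 and the next statement.

**Proposition 1.** *If $\mu$ is generic and the realized schedule is not ballistic, then $A_\infty\le0$.*

*Proof.* Suppose $A_\infty(s,a_+)>0$, and drop $s$ from the notation. Let $I^+,I^0,I^-$ be the sets of actions with positive, zero and negative limiting advantage. Write $\pi_t=\pi_{\omega_t}(\cdot|s)$ and

$$f_t(a)=\eta_tg_t(a)=c_t\pi_t(a)A_t(a),\qquad c\le c_t\le C.$$

Since $g_t\to0$, we have $\pi_t(a)\to0$ for $a\notin I^0$, and $\omega_t=\theta_{t+1}+o(1)$.

Choose $T$ so that, for $t\ge T$, the advantages on $I^\pm$ have their limiting signs and $|A_t(a)|\le A_t(a_+)$ on $I^0$. If $(b_t)$ has finitely many zeros, take $T$ beyond them.

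**Step 1: A common scale.** In this proof, form $\Pi$ and $\Lambda$ from $(b_t)$, and put $L_t=\Lambda_{T,t}\ge1$. Solving (3) gives

$$\theta_t=\theta_{T-1}+L_tv_T+\sum_{j=T}^{t-1}\Lambda_{j+1,t}f_j.\tag{7}$$

For $t>j\ge T$,

$$\frac{L_t}{\Lambda_{j+1,t}}=\frac{L_j}{\Lambda_{j+1,t}}+\Pi_{T,j+1}.$$

This ratio is nonincreasing in $t$ and starts at $L_{j+1}$. Its limit is positive, because either $\Pi_{T,j+1}>0$ or $(b_t)$ has infinitely many zeros and $\Lambda_{j+1,t}$ is bounded. Thus $\Lambda_{j+1,t}/L_t$ increases to some $m_j\in[1/L_{j+1},\infty)$. By monotone convergence, every nonnegative sequence $(q_j)$ satisfies

$$\frac1{L_t}\sum_{j=T}^{t-1}\Lambda_{j+1,t}\,q_j\;\uparrow\;\sum_{j\ge T}m_jq_j.\tag{8}$$

Call $(q_j)$ *light* if the right side is finite. For every $C$,

$$\big(e^{-CL_{j+1}}\big)_j\ \text{ is not light.}\tag{9}$$

Indeed, the partial sums of $m_je^{-CL_{j+1}}$ are at least $(t-T)e^{-(C+1)L_t}$. This is unbounded because $\liminf L_t/\ln t=0$.

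**Step 2: Actions in $I^-$.** By (7), $\theta_t(a_+)\ge-CL_t$. Let $a\in I^-$. If $(|f_t(a)|)$ is not light, then (7) and (8) give $\theta_t(a)/L_t\to-\infty$. In that case $\pi_t(a)/\pi_t(a_+)\to0$, so $f_t(a)=o(f_t(a_+))$.

**Step 3: Actions in $I^0$.** Let $a\in I^0$ and $y_t=\theta_t(a)-\theta_t(a_+)$. Suppose $y_t\le\min\{0,y_{t-1}\}$ at some $t\ge T$. Then $\omega_t(a)\le\omega_t(a_+)$, so $f_t(a)\le f_t(a_+)$ and $y_{t+1}\le y_t$. The condition therefore persists.

It follows that $y_t$ is eventually positive or eventually nonpositive. Let $B$ be the set of actions of the first kind. For $a\in I^0\setminus B$, we eventually have $\pi_t(a)\le C\pi_t(a_+)$, and hence $f_t(a)=o(f_t(a_+))$. In particular, $\pi_t(B)\to1$.

**Step 4: Putting everything together.** Since $\sum_af_t(a)=0$, Steps 2 and 3 yield

$$\sum_{a\in B}f_t(a)\le-\tfrac12f_t(a_+)+q_t\qquad(t\ge T)$$

for a light sequence $(q_t)$, which also absorbs finitely many initial terms. By (7) and (8),

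$$\sum_{a\in B}\theta_t(a)+\frac12\sum_{j=T}^{t-1}\Lambda_{j+1,t}f_j(a_+)\le CL_t.$$

Every $a\in B$ eventually has $\theta_t(a)>\theta_t(a_+)\ge-CL_t$. The last display therefore shows that $(f_t(a_+))$ is light and that $\theta_t(a)\le CL_t$ on $B$. The second fact and $\pi_t(B)\to1$ give $f_t(a_+)\ge ce^{-CL_{t+1}}$. This contradicts (9). ∎

### B.2 Ballistic Schedules Fail

*Proof of Theorem 1(b).* Fix $k$ and $\lambda$ as in Lemma 4, and write $\Pi_t=\Pi_{k,t}$ and $\Lambda_t=\Lambda_{k,t}$. On a bandit, the gradient $g=\nabla J$ satisfies

$$g(a)=\pi_a(r_a-J),\qquad g^\top v=\sum_{a<a'}\pi_a\pi_{a'}(r_a-r_{a'})\big(v(a)-v(a')\big).\tag{10}$$

**Step 1: Building up velocity.** First consider three arms, labelled $2,3,4$, with rewards $(\frac12,\frac12,0)$ and initial logits $(\ln3,0,\zeta)$. Here $g(a)=\pi_a\pi_4/2$ for $a=2,3$. By induction, for $t\ge1$,

$$v_t(2)\ge3v_t(3)>0,\qquad v_t(4)=-v_t(2)-v_t(3).$$

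So $J$ strictly increases in the direction $v_t$, and there is no restart. As $\pi_4$ decreases and $g_t\to0$, we have $\pi_4\to0$.

We claim that $\zeta$ and $T\ge k$ can be chosen with

$$p:=v_T(2)/\Pi_T>8/\lambda.\tag{11}$$

If $\Pi_t\not\to0$, then $\lambda=\infty$ and any choice works. Otherwise, let $T$ be the first time with $\theta_T(2)\ge\theta_T(4)$. Since $\|v_t\|\le Ct$ uniformly in $\zeta$, we have $T\to\infty$ as $\zeta\to\infty$.

If $v_T(2)\le1$, then $|\omega_{T-1}(2)-\omega_{T-1}(4)|\le3$. Both $\pi_2$ and $\pi_4$ are then bounded below at $\omega_{T-1}$, and so is $v_T(2)\ge\underline\eta\,g_{T-1}(2)$. In all cases $v_T(2)\ge c$, uniformly in $\zeta$. Since $\Pi_T\to0$, (11) holds for large $\zeta$.

Fix such $\zeta$ and $T$, and put $q=v_T(3)/\Pi_T>0$. By Lemma 4,

$$S:=\sum_{j\ge T}\frac{e^{-\frac p4(\Lambda_j-\Lambda_T)}}{\Pi_{j+1}}<\infty.$$

**Step 2: A trapping region.** Now take four arms with rewards $(1,\frac12,\frac12-\varepsilon,0)$, where $0<\varepsilon<\frac12$. Define

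$$\mathcal R=\{\theta:\pi_2\ge2\pi_3,\ \pi_1\le\tfrac\varepsilon2\pi_3\},\qquad\mathcal C=\{v:\tfrac12v(2)\ge v(3)\ge v(1)\ge0\ge v(4)\}.$$

Then $\mathcal R+\mathcal C\subseteq\mathcal R$. On $\mathcal R$, we have $J-\frac12=\frac12\pi_1-\varepsilon\pi_3-\frac12\pi_4<0$, and therefore

$$g(2)\ge\max\{0,2g(3)\},\qquad g(1)\ge0\ge g(4),\qquad g(3)-g(1)\ge-2\varepsilon\pi_3.\tag{12}$$

For $\theta\in\mathcal R$ and $v\in\mathcal C$, the terms of (10) involving arm 4 are nonnegative. The other three give

$$g^\top v\ge\pi_2v(2)\Big(\frac\varepsilon2\pi_3-\frac12\pi_1-\frac14\pi_1\Big)\ge0.\tag{13}$$

**Step 3: Entering the region.** Start from $\theta_0=(2\ln\varepsilon,\ln3,0,\zeta)$ and let $\varepsilon\to0$. Up to time $T$, the iteration without restarts has $\pi_1=O(\varepsilon^2)$ and $0<v_t(1)=O(\varepsilon^2)$. Its other coordinates converge to those of Step 1. There the restart test was passed strictly whenever $\beta_t>0$, and it is passed trivially when $\beta_t=0$.

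For small $\varepsilon$, Algorithm 1 therefore makes no restart up to time $T$, and

$$\theta_T\in\operatorname{int}\mathcal R,\quad v_T\in\operatorname{int}\mathcal C,\quad v_T(2)>\tfrac p2\Pi_T,\quad v_T(3)-v_T(1)>\tfrac q2\Pi_T.$$

Fix such an $\varepsilon$ with $2\varepsilon\bar\eta S<q/2$. By continuity, the same conclusions hold for all initializations near $\theta_0$.

**Step 4: Staying in the region.** Suppose $\theta_j\in\mathcal R$ and $v_j\in\mathcal C$ for $T\le j\le t$. By (13), there is no restart at these times, and $\omega_j\in\mathcal R$. Since $g_j(2)\ge0$,

$$v_j(2)-v_j(3)\ge\tfrac12v_j(2)\ge\tfrac p4\Pi_j.$$

Hence $\pi_{\omega_j}(3)\le e^{-\frac p4(\Lambda_j-\Lambda_T)}$. By (3) and (12),

$$\frac{v_{t+1}(3)-v_{t+1}(1)}{\Pi_{t+1}}\ge\frac q2-2\varepsilon\bar\eta S>0.$$

The other inequalities defining $\mathcal C$ follow directly from (12). So $v_{t+1}\in\mathcal C$ and $\theta_{t+1}\in\mathcal R$. By induction there is never a restart, and $J(\theta_t)<\frac12$ for $t\ge T$. Monotonicity extends this bound to all $t$. ∎

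### B.3 Proof of Corollary 1

If there are infinitely many restarts, the realized schedule is not ballistic, and Proposition 1 gives $A_\infty\le0$. Suppose there are finitely many and $A_\infty(s,a)>0$. Since $\theta_{t+1}-\omega_t\to0$, we have $A^{\pi_{\theta_t}}(s,a)>0$ eventually and $\pi_{\theta_t}(a|s)\to0$. But the new test eventually never fires, so this positive probability is eventually nondecreasing, a contradiction. Thus $\delta_t\to0$ by Lemma 1.

Under Assumption 1, Lemma 3 gives $u_t>0$ for large $t$. Only $a^*(s)$ then has positive advantage, and its probability increases, so neither test fires. With $\beta_t\equiv1$, (6) gives $u_{t+1}\ge u_t>0$. All margins grow at least linearly, and (5) completes the proof. ∎

## C. Convergence Rate of the Critical Schedule

*Proof of Theorem 2.* Put $n=|\mathcal A|$, $\ell_t=t\ln t$ and $h_t=1/(t^2\ln t)$. By Theorem 1(a) and Lemma 3, there is $T$ after which $u_t>0$, $F(\omega_t)\ge ce^{-x(\omega_t)}$, and no restart occurs. Then (6) reads

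$$\ell_{t+1}u_{t+1}=\ell_tu_t+\ell_{t+1}\eta_tMF(\omega_t).\tag{14}$$

**Step 1: Rough bounds.** For $T\le j<t$, we have $x(\omega_j)\le x_t$. Summing (14) gives $u_t\ge c\,te^{-x_t}$ for $t\ge2T$. Since $u_{t+1}\ge\beta^\star_tu_t$,

$$e^{x_{t+1}}-e^{x_t}\ge e^{x_t}u_{t+1}\ge ct.$$

Thus $e^{-x_t}=O(t^{-2})$. Inserting this in (14) gives $u_t=O(\ln t/t)$ and $x_t=O(\ln^2t)$. By (5),

$$u_{t+1}=\beta_t^\star u_t+\eta M(we^{-x_t})+\tilde O(t^{-3}).\tag{15}$$

**Step 2: A moving frame.** Let $z_t=\ln(t^2\ln t)$. As functions of a real variable, $\ell z'=2\ln t+1$. Taylor expansion gives

$$(z_{t+1}-z_t)-\beta_t^\star(z_t-z_{t-1})=\frac{(\ell z')'}{\ell}+O(t^{-3})=2h_t+O(t^{-3}).$$

Define

$$y_t=x_t-z_t\mathbf1-\ln\frac{n\eta w}2,\quad p_t=y_t-y_{t-1},\quad N=\frac2nM,\quad\Phi(y)=\sum_i(e^{-y_i}+y_i-1).$$

The function $\Phi$ is convex and coercive, with its unique minimum $\Phi(0)=0$. Since $N\mathbf1=2\cdot\mathbf1$, equation (15) becomes

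$$p_{t+1}=\beta_t^\star p_t-h_tN\nabla\Phi(y_t)+\tilde O(t^{-3}).\tag{16}$$

By Step 1, $y_t$ and $e^{-y_t}$ are $\tilde O(1)$, $p_t=\tilde O(t^{-1})$, and $p_{t+1}-p_t=\tilde O(t^{-2})$.

**Step 3: Energy.** The remaining steps adapt the classical energy argument for damped systems (see Cabot et al., 2009, Proposition 3.1). Let

$$\langle a,b\rangle=a^\top N^{-1}b,\qquad K_t=\frac{\langle p_t,p_t\rangle}{2h_t},\qquad E_t=\Phi(y_t)+K_t.$$

Note that $(\beta_t^\star)^2h_t/h_{t+1}=\ln t/\ln(t+1)=1-1/\ell_t+O(t^{-2})$. Hence (16) gives

$$K_{t+1}=(1-1/\ell_t)K_t-p_t^\top\nabla\Phi(y_t)+\tilde O(t^{-2}).$$

Also $\Phi(y_{t+1})=\Phi(y_t)+p_t^\top\nabla\Phi(y_t)+\tilde O(t^{-2})$. Adding these,

$$E_{t+1}-E_t=-K_t/\ell_t+\tilde O(t^{-2}).$$

Therefore $E_t$ converges and $\sum_tK_t/\ell_t<\infty$. In particular, $y_t$ is bounded and $p_t=O(\sqrt{h_t})$.

**Step 4: The energy tends to zero.** The sequence $G_t=t\langle y_t,p_t\rangle$ is bounded. Using (16) and $(t+1)\beta_t^\star-t=-1/\ln t+O(1/t)$, we obtain

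$$G_{t+1}-G_t=\frac{2K_{t+1}}{\ell_{t+1}}-\frac{\langle y_t,p_t\rangle}{\ln t}-\frac{y_t^\top\nabla\Phi(y_t)}{\ell_t}+\tilde O(t^{-2}).$$

The first term is summable. So is the second, which is $O(t^{-1}\ln^{-3/2}t)$. By convexity, $y^\top\nabla\Phi(y)\ge\Phi(y)$. It follows that $\sum_tE_t/\ell_t<\infty$. Since $\sum_t1/\ell_t=\infty$, we get $E_t\to0$ and $y_t\to0$.

Finally, $we^{-x_t}=\frac{2h_t}{n\eta}e^{-y_t}$. Summing its $|\mathcal S|(n-1)$ coordinates and using (5) proves the theorem. ∎

## D. Lower Bounds

### D.1 Proof of Theorem 3(a)

Fix a time $k\ge1$ of the run. Set $U_k=1$ and $U_{t+1}=\beta_tU_t+\delta_t$. Lemmas 1 and 2 give $\|g_t\|\le C\delta_t$, so $\|v_t\|\le CU_t$. Since $\ln\delta$ is Lipschitz, there is $C_1$ with

$$\delta_{t+1}\ge\delta_te^{-C_1U_{t+1}}.\tag{17}$$

Suppose $\sum_tt\delta_t<\infty$. Then the tails $R_t=\sum_{j\ge t}\delta_j$ are summable. The sequence $W_t=U_t+R_t$ is nonincreasing, because $W_{t+1}=\beta_tU_t+R_t$. By (17), $\delta_{t+i}\ge\delta_te^{-C_1iW_{t+1}}$. Summing over $i\ge0$ yields

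$$\delta_t\le C_1W_{t+1}R_t.\tag{18}$$

Summing (18) gives $R_t\le C_1W_t\sum_{j\ge t}R_j=o(W_t)$. Thus $W_t\le2U_t$ for large $t$, and (18) implies

$$(1-2C_1R_t)\,U_{t+1}\le\beta_tU_t.$$

Since $(R_t)$ is summable, $U_t\le C\,\Pi_{T,t}$ for some $T$ and all $t\ge T$. Now (17) gives $\delta_t\ge ce^{-C\Lambda_{T,t}}$. As $\delta_t=O(1/t)$, the schedule is ballistic, a contradiction. ∎

### D.2 Proof of Theorem 3(b)

If the schedule has finitely many zeros, take $k$ beyond them. Otherwise take any $k\ge1$. Write $\Delta=r(1)-r(2)$, so that $\delta_t=\Delta/(1+e^{x_t})$. The velocity $u_t=x_t-x_{t-1}$ stays positive, so there is no restart, and

$$\tilde x_t=x_t+\beta_tu_t,\qquad f_t=F_t(\tilde x_t),\qquad u_{t+1}=\beta_tu_t+f_t,\qquad x_{t+1}=\tilde x_t+f_t.$$

Here $F_t(x)=2\eta_t\Delta e^x/(1+e^x)^2$, which satisfies $|F_t'|\le F_t$. The sequence $D_t=2\bar\eta\delta_t$ is decreasing, and $f_t\le D_t$. We abbreviate $\tau=\ln t$ and $\alpha=1/20$.

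Suppose the conclusion fails. Then there are $T\ge\max\{k,3\}$ and a compact set $\Omega$ of pairs $(x_k,u_k)$, of positive area, on which

$$D_t\le\frac1{100\,t^2\tau}\qquad(t\ge T).\tag{19}$$

Enlarge $T$ so that, for $t\ge T$, (19) forces $x_t\ge\ln t$, and $F_t\le\frac12$ on $[\ln t,\infty)$. All constants below are uniform over $\Omega$.

**Step 1: Gradients are small relative to velocity.** Let $m=\min\{1/u_{t+1},D_t^{-1/2}\}$ and $i=\lfloor m\rfloor$. Then

$$x_{t+i}-x_t\le i\,u_{t+1}+i^2D_t/2\le3/2.$$

Since $\ln\delta$ is 1-Lipschitz in $x$, we get $D_t\le e^{3/2}D_{t+i}$. Using (19) and $t+i\ge(t+m)/2$,

$$D_t(t+m)^2\le0.18/\tau.$$

In particular $D_tm^2<1$, so $m=1/u_{t+1}$. From $(t+m)^2\ge4tm$ and $(t+m)^4\ge tm^3$, we obtain

$$\frac{f_t}{u_{t+1}}\le\frac{0.045}{t\tau},\qquad\frac{f_t^2}{u_{t+1}^3}\le\frac1{t\tau^2}.\tag{20}$$

The first bound implies $\beta_t>0$ for $t\ge T$. By the choice of $k$, all $\Pi_t:=\Pi_{k,t}$ are positive. Define

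$$P_t=u_t/\Pi_t,\qquad H_t=P_{t+1}-P_t=f_t/\Pi_{t+1}.$$

Then $H_t/P_{t+1}=f_t/u_{t+1}$, so (20) gives $\ln P_{t+1}-\ln P_t\le\alpha/(t\tau)$. Also $H_t^2=\Pi_{t+1}P_{t+1}^3f_t^2/u_{t+1}^3$. Therefore

$$P_t\le C\tau^\alpha,\qquad H_t\le\frac{C\tau^{\alpha-1}}t,\qquad H_t^2\le\frac{C\tau^{3\alpha-2}}t\min\Big\{\frac1t,\Pi_{t+1}\Big\}.\tag{21}$$

**Step 2: Area is almost preserved.** The map $(x_t,P_t)\mapsto(x_{t+1},P_{t+1})$ is the shear $\tilde x=x+\Pi_{t+1}P$ followed by

$$(\tilde x,P)\mapsto\big(\tilde x+F_t(\tilde x),\;P+F_t(\tilde x)/\Pi_{t+1}\big).$$

Its Jacobian $1+F_t'(\tilde x)$ vanishes on at most finitely many lines. So the set $\Omega_T$ of states $(x_T,P_T)$ reached from $\Omega$ is compact and has positive area.

For $t\ge T$, the map is injective on $\{\tilde x\ge\ln t\}$, which contains our trajectories. Along them its Jacobian is at least $1-f_t$, and $\prod_{t\ge T}(1-f_t)\ge\frac12$ by (19). Draw $(x_T,P_T)$ uniformly from $\Omega_T$. The density of $(x_t,P_t)$ is then bounded uniformly in $t\ge T$.

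**Step 3: Trajectories with different velocities are seldom close.** We use an interaction functional of the kind introduced by Bony (1987) in kinetic theory. Take an independent copy of the trajectory, marked by primes, and set

$$X_t=x_t-x_t',\qquad Y_t=P_t-P_t',\qquad\psi(X)=\int_0^Xe^{-|s|}\,ds.$$

The increments $X_{t+1}-X_t=\Pi_{t+1}Y_{t+1}$ are bounded, because $u_t\le u_T+\sum_{j\ge T}f_j$. By the mean value theorem,

$$Z_t:=\Pi_{t+1}Y_{t+1}^2e^{-|X_{t+1}|}\le C\,Y_{t+1}\big(\psi(X_{t+1})-\psi(X_t)\big).$$

By (21), the sequence $\tau^{-2\alpha}Y_{t+1}$ is bounded and has increments $O(\tau^{-1-\alpha}/t)$, which are summable. Since $|\psi|\le1$, summation by parts gives

$$\sum_{t\ge T}\tau^{-2\alpha}Z_t\le C.\tag{22}$$

**Step 4: Putting everything together.** Since $\tilde x_t\ge0$ and $0\le x_{t+1}-\tilde x_t\le1$, the ratio $H_t/H_t'$ is within a constant factor of $e^{-X_{t+1}}$. Hence $H_tH_t'\le C\max\{H_t,H_t'\}^2e^{-|X_{t+1}|}$. By independence and (21),

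$$t\tau^{1+\alpha}(\mathbb EH_t)^2\le C\tau^{4\alpha-1}\min\{1/t,\Pi_{t+1}\}\;\mathbb E\,e^{-|X_{t+1}|}.$$

Split the last expectation according to whether $|Y_{t+1}|\le\tau^{-1/3}$. By the density bound of Step 2, this event contributes at most $C\tau^{-1/3}$. On its complement, $\Pi_{t+1}e^{-|X_{t+1}|}\le\tau^{2/3}Z_t$. Thus

$$t\tau^{1+\alpha}(\mathbb EH_t)^2\le\frac{C\tau^{4\alpha-4/3}}t+C\tau^{4\alpha-1/3}\,\mathbb EZ_t.$$

Since $4\alpha-\frac43<-1$ and $4\alpha-\frac13<-2\alpha$, the right side is summable by (22). By Cauchy–Schwarz,

$$\sum_t\mathbb EH_t\le\Big(\sum_t\frac1{t\tau^{1+\alpha}}\Big)^{1/2}\Big(\sum_tt\tau^{1+\alpha}(\mathbb EH_t)^2\Big)^{1/2}<\infty.$$

So $P_t$ is bounded on some trajectory from $\Omega$. On that trajectory, $\ln t\le x_t\le C\Lambda_{k,t}$ for all $t\ge T$. The schedule is therefore ballistic, a contradiction. ∎

### D.3 An Exceptional Trajectory

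Keep the notation of D.2 and prescribe $x_t=\ln(t^2\ln t\ln\ln t)$. For large $t$, the velocity $u_t\sim2/t$ is decreasing and $F_t(x_t)<u_{t+1}$. By the intermediate value theorem, some $\beta_t\in(0,1)$ solves

$$\beta_tu_t+F_t(x_t+\beta_tu_t)=u_{t+1}.$$

Set the finitely many earlier coefficients to zero. Then $(x_t)$ is a warm-started run with $\delta_t=\Theta(1/(t^2\ln t\ln\ln t))$. Moreover,

$$\beta_t=\frac{u_{t+1}}{u_t}\Big(1-\frac{f_t}{u_{t+1}}\Big),\qquad\sum_t\frac{f_t}{u_{t+1}}=\infty.$$

Hence $\Pi_{k,t}=o(1/t)$ for every $k$, and the schedule is not ballistic. This proves Remark 3. ∎
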